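# Polylogarithmically Many Equally Spaced Levels Can Certify Feedback in Linear Models with Latent Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank conditions on cumulants can detect feedback between two variables with $l$ latent confounders when the variables are observed exactly. In applications they are often recorded on a $q$-point scale, so the data are a $q\times q$ table. We study how much identifiability survives when the cut points are known and equally spaced. For $l\ge1$ and every $q$, no nontrivial polynomial equation separates the causal structures, so rank conditions do not survive. No table can rule out feedback, and detecting feedback always takes $\Omega(l/\log q)$ observations. Our main result is that inequalities can still certify feedback with very few levels. For all large $l$, we construct a feedback model whose table on $O(\log^8 l)$ levels is at distance $l^{-O(1)}$ from the table of every acyclic model with at most $l$ confounders, whatever its source distributions. Consequently, a $q\times q$ table can require $\exp(\Omega(q^{1/8}))$ confounders, although it has only $q^2-1$ free entries. The models are specially constructed, and we do not claim that typical feedback models behave this way.

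## 1 Introduction

Feedback loops and hidden common causes are two central obstacles in causal discovery. Non-Gaussianity helps with both (Lacerda et al., 2008; Hoyer et al., 2008). The paper *Identification of Causal Relationships in Linear Cyclic Models with Latent Variables*, cited below as [CRL], treats them together. For two variables with $l$ confounders, it distinguishes no edge, either directed edge, and a cycle by the ranks of cumulant matrices of order up to $2l+2$. It then applies the method to psychiatric symptoms scored on a four-point scale and reports a cycle. Its theory, however, concerns variables that have not been rounded.

The closest identifiability results also assume exact observation. They include the rank conditions of Schkoda et al. (2024) and Chen et al. (2025), and the equivalence theory for cyclic latent-variable models of Dai et al. (2026). For ordinal data, Ni & Mallick (2022) identify direction in an ordinal regression model, and their theory assumes no confounding. We know of no earlier result that certifies feedback from ordinal scores under latent confounding.

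We therefore ask how far the identifiability theorem of [CRL] extends to scores. Counting parameters suggests a discouraging answer. Every confounder has an arbitrary distribution, so a modest number of them might be expected to imitate any table that a linear model can produce. We show that this is false, and we also determine several things that rounding does destroy:

1. With at least one confounder, all four structures share an open set of tables, so no nontrivial rank condition holds. Moreover, every table produced by an acyclic model is also produced by a feedback model (Theorem 1).
2. Detecting any feedback model requires $\Omega(l/\log q)$ observations (Theorem 2).
3. For large $l$ and known, equally spaced cut points, there are feedback models that can be certified with $O(\log^8 l)$ levels and polynomially many observations (Theorem 3).

The proofs use several classical tools. The reduction to finitely many atoms is the Carathéodory argument used for hidden variables by Rosset et al. (2018). The construction uses the progression-free digit sets of Erdős & Turán (1936) and the Sidon sets of Bose & Chowla (1962). Bounding a hidden dimension from a finite table is in the spirit of dimension witnesses (Brunner et al., 2008).

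## 2 Preliminary

### 2.1 Linear Non-Gaussian Model with Latent Variables

A *model with $l$ confounders* is a system

$$
V=\begin{pmatrix}X\\Y\end{pmatrix}=\mathbf BV+\Lambda L+E,\qquad \mathbf B=\begin{pmatrix}0&b\\a&0\end{pmatrix},\quad |ab|<1, \tag{1}
$$

where $\Lambda$ is a $2\times l$ matrix without zero entries. The $l+2$ *sources* $L_1,\dots,L_l,E_X,E_Y$ are independent, non-constant and non-Gaussian. Their locations are arbitrary, and no moments are assumed. The four *structures* are the four zero patterns of $(a,b)$. The model has *feedback* if $ab\neq0$ and is *acyclic* otherwise.

Solving (1) gives $V=\sum_j A_jS_j$, where the $S_j$ are the sources. The columns $A_j$ belonging to $E_X$ and $E_Y$ are proportional to $(1,a)$ and $(b,1)$. Call a source *oblique* if both entries of its column are nonzero. An acyclic model with at most $l$ confounders has at most $l+1$ oblique sources.

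### 2.2 Ordinal Scores

Fix $q\ge2$. The *score* of a real number is the number of cut points $1,2,\dots,q-1$ strictly below it. The cut points divide the plane into $q^2$ *cells*, and the bounded cells are the squares $(i,i+1]\times(j,j+1]$. The *table* of a model is the joint law of the scores of $X$ and $Y$. Distances between tables are in total variation.

## 3 Intuition

Scores can reveal feedback. Let $q=3$, let $S_1,S_2$ be fair bits, and put

$$
X=\tfrac12+S_1+S_2,\qquad Y=\tfrac32+1.1\,S_1-S_2 .
$$

Given the score of $X$, the probability that $Y$ has the top score is $0,\frac12,0$. The same holds with $X$ and $Y$ exchanged. In an acyclic model without confounders, one of these two sequences must be monotone.

With $l$ confounders, we must force every competing model to use $l+2$ oblique sources. There are far too few cells to give each source its own. We use three ideas instead.

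**Counting by a cubic inequality.** Suppose source $j$ makes one, two or three unit jumps with odds $\alpha_j,\alpha_j',\alpha_j''$ relative to making none. Let $F_t$ be the odds of $t$ jumps in total. Comparing logarithms of generating functions gives

$$
F_1=\sum_j\alpha_j,\qquad F_1^3-3F_1F_2+3F_3=\sum_j\big(\alpha_j^3-3\alpha_j\alpha_j'+3\alpha_j''\big). \tag{2}
$$

Suppose no source can make both a single and a double jump. Then the second sum is at least $\sum_j\alpha_j^3$, and Hölder's inequality bounds the number of sources from below. Four probabilities can thus certify arbitrarily many sources.

**Excluding double jumps.** All jumps of one source lie on one line. We give the single jumps tiny vertical offsets from a set $\Theta$ with no three-term arithmetic progression. Two different sources produce the offset $\theta+\theta'$. A double jump of one source would produce $2\theta$, which never occurs in our model.

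**Measuring below the width of a cell.** We add $O(\log l)$ further sources, called probes. Their subset sums form a ruler with polynomially many marks, which moves the tiny offsets across the cut points. Empty cells force any competing model to contain the same ruler, up to scale and a small error.

## 4 Identifiability and Method

### 4.1 Identifiability

We begin with what is lost at every number of levels.

**Theorem 1.** *Let $q\ge2$.*

*(a) For every $l\ge0$, the table of any model with $l$ confounders is also the table of a feedback model with $l$ confounders.*

*(b) For every $l\ge1$, there is a nonempty open set of tables, each of which is produced by all four structures with $l$ confounders.*

By (b), a polynomial in the cumulants of the scores that vanishes on one structure vanishes on all tables. The cycle criterion of [CRL] requires three cumulant matrices to have full column rank, which is the non-vanishing of a polynomial. So for $l\ge1$, if any table meets that criterion, then so does the table of some model with no edge.

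By (a), a table can only ever certify the presence of feedback. This has an unavoidable cost.

**Theorem 2.** *For every feedback model with $l$ confounders, there is a model $X\to Y$ with $l$ confounders such that any test distinguishing their tables, with both error probabilities at most $1/3$, needs at least $(l+2)/(9\log q)$ independent observations.*

Theorems 1 and 2 give the analyst the cut points, so these obstructions remain when the cut points are unknown. The main result goes in the other direction.

**Theorem 3.** *There is an absolute constant $C$ such that the following holds for all sufficiently large $l$ and all $q\ge C\log^8l$. With the cut points of Section 2.2, there is a feedback model with $l$ confounders whose table $T^*$ has this property: every model with at most $l$ confounders whose table is within $l^{-C}$ of $T^*$ has feedback and exactly $l$ confounders. The sources producing $T^*$ can be taken bounded and with densities.*

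The competing models may have any source distributions. Taking $l$ as large as $q$ permits gives the following.

**Corollary 4.** *There is $c>0$ such that, for all large $q$, some $q\times q$ table is produced by a model of the form (1), but by no such model with fewer than $\exp(cq^{1/8})$ confounders.*

### 4.2 Method

Theorem 3 yields a test. Take $q=\lceil C\log^8l\rceil$, and form the empirical table $\hat T$ from $n$ observations. Report feedback if $\hat T$ is within $l^{-C}/2$ of $T^*$, and otherwise report nothing.

The expected distance from $\hat T$ to the true table is at most $q/(2\sqrt n)$. By Markov's inequality, the probability of a false report is at most $2ql^C/\sqrt n$, uniformly over acyclic models with at most $l$ confounders. The same bound holds for missing any model whose table is within $l^{-C}/4$ of $T^*$. Polynomially many observations therefore suffice, and by Theorem 2 a polynomial number is necessary at this $q$.

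## 5 Conclusion

Rounding removes the equations on which cumulant rank methods rely, but it leaves inequalities that can count exponentially many hidden sources. Theorem 3 is an existence result with large constants, and it does not give a practical test for four-point data. We do not know whether a bounded number of levels suffices for every $l$, or whether the polylogarithmic bound holds for unknown cut points.

## A Proofs

### A.1 A Representation Lemma

**Lemma 5.** *Let $T$ be the table of $v+\sum_{j=1}^rA_jS_j$, where $v,A_j\in\mathbb R^2$ and the $S_j$ are independent, possibly constant. If $l+2\ge r$, then $T$ is the table of a feedback model with $l$ confounders. If $l+1\ge r$, it is also the table of a model $X\to Y$ with $l$ confounders. In both cases the sources can be taken bounded and with densities.*

*Proof.* The table is the mean of its conditional version given $S_j$. The mean of a bounded random vector in $\mathbb R^{q^2}$ lies in the convex hull of its range. So we may replace each $S_j$ in turn by a finitely supported variable without changing $T$. A small shift of $v$ down and to the left then moves every atom to the interior of its cell.

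Pad to $l+2$ sources with constants equal to $0$. For the second assertion, give one padded source the column $(0,1)$. Add a small independent uniform variable to every source. Perturb all columns, except that vertical one, so that they are oblique and their slopes have distinct absolute values. Small enough changes leave $T$ unchanged.

For feedback, choose two slopes with $|s_1|<|s_2|$ and set $a=s_1$, $b=1/s_2$. For $X\to Y$, use the vertical column and any other slope $s_1$, and set $a=s_1$, $b=0$. After rescaling and shifting, the two chosen sources serve as $E_X,E_Y$ and absorb $v$. Each remaining column is parallel to neither chosen column, so $(I-\mathbf B)A_j$ has no zero entry. These vectors form $\Lambda$. ∎

### A.2 Proof of Theorem 1

Part (a) follows from Lemma 5.

For (b), start with $X=L+E_X$ and $Y=L+E_Y$, where

$$
P(E_X>x)=\frac1{q-1}\sum_{r=1}^{q-1}e^{-rx}\qquad(x\ge0)
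$$

and $E_Y$ is distributed as $E_X/q$. Given $L=t\le0$,

$$
P(X>i\mid t)=\frac1{q-1}\sum_{r=1}^{q-1}e^{-ri}e^{rt},\qquad 1\le i\le q-1 .
$$

The matrix $(e^{-ri})$ is an invertible Vandermonde matrix. Hence the $q$ conditional score probabilities of $X$, as functions of $t$, span $\{e^{rt}:0\le r<q\}$. Likewise those of $Y$ span $\{e^{qrt}:0\le r<q\}$. Their products span the $q^2$ independent functions $e^{jt}$, $0\le j<q^2$.

There are therefore $q^2$ values of $t$ whose conditional tables are linearly independent. Varying the law of $L$ on these values fills the interior of a full-dimensional simplex of tables.

Now add $l-1$ confounders with small loadings, and take $(a,b)$ small with any prescribed zero pattern. The vertices of the simplex move arbitrarily little, because the unperturbed conditional laws have densities. A fixed ball around the original barycenter thus lies inside all four perturbed simplices. ∎

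### A.3 Proof of Theorem 2

Let $W$ be the pair of scores and $T$ its law. Since the sources are independent,

$$
\sum_jI(S_j;W)\le H(W)\le2\log q .
$$

So for some $j$ and some value of $S_j$, the conditional table $T'$ satisfies $\mathrm{KL}(T'\|T)\le2\log q/(l+2)$. The table $T'$ is produced by $l+1$ sources and a constant. By Lemma 5, it comes from a model $X\to Y$ with $l$ confounders.

By Pinsker's inequality, the laws of $n$ observations from $T$ and $T'$ are within $\sqrt{n\log q/(l+2)}$ of each other. The test requires this distance to be at least $1/3$. ∎

### A.4 Proof of Theorem 3

Throughout, $l$ is large and implicit constants are absolute.

#### The construction

Let $k=\lceil\log_2(l+2)\rceil$, and let $U=2^s$ be the least power of two that is at least $6400(2k+2)$. Put

$$
K=s+4k+2,\quad M=3K-4,\quad N=l+2-M,\quad \Gamma=2^M,\quad \delta=\Gamma^{-30}.
$$

Then $M=O(\log l)$ and $l+2\le\Gamma\le l^{O(1)}$.

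Number binary positions from $0$. Let $\Theta$ consist of the $2^k-1$ positive integers below $4^k$ whose ones all lie in odd positions. Its elements are less than $\frac23 4^k$. The sum of two distinct elements has a one in an odd position, whereas twice an element has none.

All our sources take values in $\{0,1\}$, and a source is *active* if it equals $1$. There are $M$ *probes*, each active with probability $1/2$. There are $N$ *rare sources*, indexed by distinct elements of $\Theta$, each active with probability $1/(N+1)$. Each source has a *fine vector* $f_j$:

| source | fine vector |
|---|---|
| probe $m_i$, $3\le i\le K$ | $(4-2^i)(1,1)$ |
| probes $p_i,p_i'$, $3\le i\le K$ | $(2^i-2)(1,1)$ |
| probes $e^+,e^-$ | $\pm\frac{15}{16}U\,(1,-1)$ |
| rare source $\theta$ | $U\theta\,(1,1)$ |

The probes $m_{s+i}$ with $0\le i\le2k$ are the *ruler probes*. They are called even or odd according to $i$.

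Each probe also receives an integer tag. The Bose–Chowla theorem gives, for every prime $p$, a set of $p$ integers in $[1,p^4-1]$ whose four-term sums, with repetitions allowed, are distinct up to order. Choose $M\le p\le2M$, put $D=16M^4$, and shift this set by $D$. We obtain numbers $\sigma_i\in(D,2D)$, one for each probe, whose $t$-term sums are distinct up to order for each $t\le4$.

Put $Q=2MD$ and $R=5M^2Q$. The tag of probe $i$ is $h_i=\sigma_i+Q\omega_i\le R$, where

- $\omega_i=1$ for $e^+$ and $\omega_i=2$ for $e^-$;
- $\omega_i=4$ for even ruler probes and $\omega_i=4M$ for odd ruler probes;
- $\omega_i=4M^2$ for all other probes.

Rare sources have tag $0$. With $\eta=2^{-K-4}$, define

$$
V^*=(2-\eta,\,2-\eta)+\sum_j\big[(10R,\,10h_j)+\eta f_j\big]S_j .
$$

Let $T^*$ be its table. By Lemma 5, $T^*$ is the table of a feedback model with $l$ confounders and bounded sources with densities.

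#### Labels

Write $g_i=(1,h_i)$. An outcome with active probe set $H$ and $d$ active rare sources has *label*

$$
g(H,d)=\sum_{i\in H}g_i+(d,0).
$$

We have $\sum_{H}\sigma_i<Q$, and each class of probes has fewer than $M$ members. Decoding the tag sum therefore gives the first of two facts.

**(L1)** The label determines $d$, which of $e^\pm$ lie in $H$, and the numbers of even ruler, odd ruler and other probes in $H$. If $|H|\le4$, it determines $H$.

**(L2)** No outcome has label $2g_i$. Such an outcome would have $|H|\le2$ and $\sum_{i'\in H}\sigma_{i'}=2\sigma_i>2D$, which the choice of the $\sigma_i$ forbids.

For $g=(t,h)$, let $c(g)=(2+10Rt,\,2+10h)$. An outcome with label $g$ equals $c(g)$ plus a *fine part*. Each coordinate of the fine part is an odd multiple of $\eta$, of absolute value at most $9\cdot2^K\eta<1$.

Assume $q\ge320MR+4$, a bound of order $M^8$. For $t\le32M$, let $\Omega_g$ be the union of the cells containing an outcome with label $g$. These are among the four unit cells around $c(g)$. For $t>32M$, let $\Omega_g$ be empty. Put $\Omega=\bigcup_g\Omega_g$, and write $\kappa(v)=g$ for $v\in\Omega_g$. Then

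$$
P(V^*\notin\Omega)\le\frac1{(31M+1)!}\le\delta,\qquad
\pi_0:=P(V^*\in\Omega_0)=2^{-M}\Big(1+\frac1N\Big)^{-N}\ge\frac1{e\Gamma}.
$$

The lattice points $c(g)$ are at least $10$ apart, so for points of $\Omega$,

$$
v_1+v_2=v_3+v_4\ \Longrightarrow\ \kappa(v_1)+\kappa(v_2)=\kappa(v_3)+\kappa(v_4). \tag{3}
$$

Now consider any model with at most $l$ confounders whose table is within $\delta$ of $T^*$. Write it as $V=\sum_jZ_j$, where the at most $l+2$ vectors $Z_j$ are independent and each is supported on a line. We show that it has $l+2$ oblique sources. This proves the theorem, since $\delta\ge l^{-C}$ for a suitable $C$.

#### Step 1: labels of the competing sources

For a reference tuple $z=(z_j)$ and an index set $J$, let

$$
V_J=\sum_{j\in J}Z_j+\sum_{j\notin J}z_j .
$$

Let $G$ be the event that $V_J\in\Omega$ for every singleton $J$ and every nonempty initial segment $J$.

If $z$ is an independent copy of $Z$, each $V_J$ has the law of $V$ and misses $\Omega$ with probability at most $2\delta$. Also $P(V\in\Omega_0)\ge1/(3\Gamma)$. By averaging, we can fix $z$ with $\sum_jz_j\in\Omega_0$ and

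$$
P(G^c)\le 2\Gamma\cdot2\delta\cdot3\Gamma\le\Gamma^{-27}.
$$

Define $\kappa_j=\kappa(V_{\{j\}})$ whenever $V_{\{j\}}\in\Omega$. This is a function of $Z_j$ alone, with values in $\mathbb Z_{\ge0}^2$. Applying (3) along the initial segments shows that on $G$,

$$
V\in\Omega\quad\text{and}\quad\kappa(V)=\sum_j\kappa_j. \tag{4}
$$

It follows that $\prod_jP(\kappa_j=0)=\pi_0+O(\Gamma^{-27})\ge1/(3\Gamma)$.

Put $w_j(g)=P(\kappa_j=g)/P(\kappa_j=0)$. Let $F(g)$ be the sum of $\prod_jw_j(\gamma_j)$ over all tuples of labels with $\sum_j\gamma_j=g$. By (4), whenever $P(V^*\in\Omega_g)\le\pi_0$,

$$
F(g)=P(V^*\in\Omega_g)/\pi_0+O(\Gamma^{-26}). \tag{5}
$$

#### Step 2: each probe needs its own oblique source

If $\kappa_j=(1,h)$, then $Z_j-z_j$ is within $2$ of $(10R,10h)$ in each coordinate. Two such vectors with different $h\in[0,R]$ have determinant at least $100R-80R-8>0$ in absolute value. Since $Z_j$ lies on a line, each source takes at most one label with first entry $1$.

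Put $\zeta=\Gamma^{-10}$. The only label with first entry $0$ is $(0,0)$, so (5) gives

$$
\sum_jw_j(g_i)=F(g_i)=1+O(\Gamma^{-26}).
$$

By (L2) and (5), $F(2g_i)<\zeta^2$. Hence at most one source has $w_j(g_i)\ge\zeta$, and so some source $j(i)$ has $w_{j(i)}(g_i)\ge\frac12$.

The $M$ sources $j(i)$ are distinct. They are oblique because $h_i\ge1$, and none of them takes the label $(1,0)$.

Write $\alpha_j,\alpha_j',\alpha_j''$ for $w_j$ at $(1,0),(2,0),(3,0)$. Steps 3–5 prove the following.

**Claim.** *If $\alpha_j\ge\zeta$, then source $j$ is oblique and $\alpha_j'<\zeta$.*

#### Step 3: a deterministic configuration

Fix $j$ with $\alpha_j\ge\zeta$. Let $d$ range over $\{0,1\}$, and also over $2$ if $\alpha'_j\ge\zeta$. Independently draw:

- a value of every source, conditioned on label $0$;
- a value of each source $j(i)$, conditioned on label $g_i$;
- for each $d\ge1$, a value of source $j$, conditioned on label $(d,0)$.

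For a probe set $H$ and a value of $d$, form a tuple from the label-$0$ values by substituting the drawn values for $j(i)$, $i\in H$, and for $j$ when $d\ge1$. This tuple has the law of $Z$ conditioned on an event of probability at least $(3\Gamma)^{-1}2^{-M}\zeta$. So it violates (4) with probability at most $3\Gamma^{-15}$.

There are at most $3\Gamma$ such tuples, so for some draw they all satisfy (4). We obtain vectors $v_0$, $\Delta_i$ and $u_d$, with $u_0=0$, such that

$$
v_0+\sum_{i\in H}\Delta_i+u_d\in\Omega_{g(H,d)}\qquad\text{for all }H,d .
$$

If $u_2$ is defined, it is parallel to $u_1$.

Define the fine parts $o=v_0-(2,2)$ and $\phi_d=u_d-(10Rd,0)$. From now on, the name of probe $i$ denotes its fine part $\Delta_i-(10R,10h_i)$ in the competing model. The *sign* of a number records whether it is positive. We have shown:

**(S)** For all $H$ and $d$, the sum of $o$, $\phi_d$ and the probes in $H$ lies in $(-1,1]^2$. Its pair of signs equals that of the fine part of some outcome of $V^*$ with label $g(H,d)$.

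#### Step 4: calibrating the ruler

Work in either coordinate. By (S) and (L1), the following inequalities hold wherever the indices are defined. Brackets give the corresponding values for $V^*$ in units of $\eta$.

$$
\begin{aligned}
&o\le0\ [-1],\qquad o+m_3\le0\ [-5],\qquad o+p_3>0\ [5],\\
&o+m_i+p_i>0\ [1],\qquad o+m_{i+1}+p_i+p_i'\le0\ [-1],\\
&o+m_i+p_i+m_3\le0\ [-3],\qquad o+m_{i+1}+p_i+p_i'+p_3>0\ [5]\qquad(i\ge4).
\end{aligned}
$$

They also hold with $p_i$ and $p_i'$ exchanged. Put $\mu_i=-(o+m_i)$. The first two lines give

$$
\mu_3\ge0,\qquad p_i,p_i'>\mu_i,\qquad \mu_{i+1}\ge p_i+p'_i>2\mu_i,\qquad |o|<p_3<\mu_4 .
$$

Since $-m_3=\mu_3+o\le\mu_4$, the third line gives, for $i\ge4$,

$$
p_i,p_i'\le\mu_i+\mu_4,\qquad \mu_{i+1}\le2\mu_i+3\mu_4 .
$$

Let $\nu=2^{-K}\mu_K$. By (S), $0<\nu<2^{-K}$. The doubling inequality gives $\mu_i\le2^i\nu$, and in particular $\mu_4\le16\nu$. The last inequality gives $\mu_i+3\mu_4\ge2^{i-K}(\mu_K+3\mu_4)\ge2^i\nu$. Therefore, for $i\ge4$,

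$$
|o|,\quad |m_i+2^i\nu|,\quad |p_i-2^i\nu|\ \le\ 64\nu . \tag{6}
$$

A hat will denote division by $U\nu$, where $\nu$ is the scale of the coordinate in question. By the choice of $U$, any $2k+2$ of the errors in (6) sum to at most $0.01$ in these units.

Let $e$ be $e^+$ or $e^-$. In the coordinate where its fine vector in $V^*$ is positive, (S) gives $o+e+m_s+p_{s-3}>0$, with bracket value $U/16+1$. In the other coordinate it gives $o+e+p_s+m_{s-3}\le0$, with bracket value $1-U/16$. By (6),

$$
\hat e^+_x,\ \hat e^-_y\ \ge\ 0.865,\qquad \hat e^+_y,\ \hat e^-_x\ \le\ -0.865. \tag{7}
$$

In $V^*$, the indices of one or two active rare sources sum to a number in $[2,\frac43 4^k)$. So for $d\ge1$, (S) gives $o+\phi_d>0$ and $o+\phi_d+m_{s+2k+1}+p_s\le0$. In both coordinates, then,

$$
0<\hat\phi_d\le2^{2k+1}-0.99. \tag{8}
$$

Both coordinates of $u_1$ are thus positive, so source $j$ is oblique.

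#### Step 5: no double jump

For an integer $0\le\theta<2^{2k+1}$, let $H_\theta$ be the set of ruler probes $m_{s+i}$ for which $\theta$ has a one in position $i$. Call $(d,\theta)$ *excluded* in either of two cases:

- $d=1$ and $\theta$ has a one in an even position;
- $d=2$ and $\theta$ has no one in an odd position.

We show that

$$
(d,\theta)\text{ excluded}\ \Longrightarrow\ |\hat\phi_{d,y}-\theta|>0.85. \tag{9}
$$

Consider an outcome of $V^*$ with label $g(H_\theta\cup\{e^\pm\},d)$. By (L1), its active probes are $H_{\theta'}\cup\{e^\pm\}$ for some excluded $(d,\theta')$, and exactly $d$ rare sources are active. Let $\tau$ be the sum of their indices. The digit properties of $\Theta$ give $\tau\neq\theta'$.

In units of $\eta$, each coordinate of the fine part differs from $U(\tau-\theta')$ by at most $\frac{15}{16}U+8k+3<U$. So the two coordinates have the same sign. By (S), the same is true in the competing model.

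Let $\psi$ be the sum of $o$, $\phi_d$ and the probes in $H_\theta$. If $|\hat\phi_{d,y}-\theta|\le0.85$, then $|\hat\psi_y|\le0.86$ by (6). By (7), $\psi+e^+$ has negative second coordinate, and $\psi+e^-$ has positive second coordinate. Agreement of signs then forces

$$
\psi_x+e_x^+\le0<\psi_x+e_x^- .
$$

This contradicts (7), and proves (9).

Let $\theta_1$ be an integer nearest to $\hat\phi_{1,y}$. By (8) and (9), it lies in $[0,2^{2k+1})$ and has ones only in odd positions. In particular it is even and less than $\frac23 4^k$. Its nonnegative neighbors are odd, hence excluded for $d=1$. Since $\hat\phi_{1,y}>0$, (9) gives

$$
|\hat\phi_{1,y}-\theta_1|<0.15 .
$$

Suppose $\alpha_j'\ge\zeta$, so that $u_2=\lambda u_1$ for some $\lambda$. By (8) and $\nu<2^{-K}$ in the first coordinate,

$$
|\lambda-2|=\frac{|\phi_{2,x}-2\phi_{1,x}|}{10R+\phi_{1,x}}\le\frac{2^{2k+2}\,U\,2^{-K}}{10R}=\frac{4^{-k}}{10R}.
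$$

The second coordinate of $u_d$ is $\phi_{d,y}$, so $\hat\phi_{2,y}=\lambda\hat\phi_{1,y}$. As $\hat\phi_{1,y}<4^k$, we get

$$
|\hat\phi_{2,y}-2\theta_1|\le0.3+0.1 .
$$

But $(2,2\theta_1)$ is excluded, which contradicts (9). The Claim follows.

#### Step 6: counting

Write $F_t=F((t,0))$. Labels are nonnegative, so $F_0,\dots,F_3$ are the first coefficients of

$$
\prod_j(1+\alpha_jx+\alpha_j'x^2+\alpha_j''x^3),
$$

and (2) applies. By (5), $F_t=\binom NtN^{-t}+O(\Gamma^{-26})$ for $t\le3$. Hence

$$
\sum_j\alpha_j=1+O(\Gamma^{-26}),\qquad
\sum_j\big(\alpha_j^3-3\alpha_j\alpha_j'+3\alpha_j''\big)=N^{-2}+O(\Gamma^{-26}).
$$

All $\alpha_j$ and $\alpha_j'$ are at most $2$, so the Claim gives $\sum_j\alpha_j\alpha_j'\le2\Gamma\zeta$. For $J=\{j:\alpha_j\ge\zeta\}$ it follows that

$$
\sum_{j\in J}\alpha_j\ge1-O(\Gamma^{-9}),\qquad \sum_{j\in J}\alpha_j^3\le N^{-2}+O(\Gamma^{-9}).
$$

By Hölder's inequality and $N\le\Gamma$,

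$$
|J|^2\ \ge\ \frac{\big(\sum_J\alpha_j\big)^3}{\sum_J\alpha_j^3}\ \ge\ N^2\big(1-O(\Gamma^{-7})\big)\ >\ (N-1)^2 .
$$

So $|J|\ge N$. The sources in $J$ are oblique by the Claim, and by Step 2 they differ from the $M$ oblique sources $j(i)$. The competing model therefore has $N+M=l+2$ oblique sources. It has exactly $l$ confounders, and both $a$ and $b$ are nonzero. ∎
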